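# The Minimal Penalty for Selecting the Number of Kinks in Longitudinal Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the Schwarz-type criterion with which Wan, Zhong, Zhang and Zou (2021) count the kinks of a longitudinal quantile curve, we ask how much check loss a surplus kink can save. We assume a fixed true curve, a fixed cap on the number of kinks, a continuously distributed threshold covariate and boundedly many visits per subject. If the coefficients lie in a compact box, the exact minimizer with $r$ surplus kinks saves $\{\lfloor r/3\rfloor\,\omega/3+o_p(1)\}\log n$. Here $\omega$ is the largest local ratio of score variance to error density. Within-subject correlation enters $\omega$ only through visits that share a value of the threshold covariate. The criterion is therefore consistent when $\omega$ is less than nine times the mean check loss. When $\omega$ is greater, it adds as many triples of kinks as the cap allows. This can happen with normal errors, even at the median. We also find the minimal penalty for unrestricted coefficients, assuming untied visits and identically distributed errors independent of the covariates. It is three times as large for log-concave errors. No penalty of order $\log n$ then suffices if the errors have no exponential moment.

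## 1 Introduction

Many longitudinal outcomes pass through phases with different trends, and the number of phases is often the main scientific finding. Li, Dowling and Chappell (2015) fitted a quantile curve with one kink to data on cognitive decline. Wan, Zhong, Zhang and Zou (2021) allowed an unknown number of kinks and found two in progesterone curves. They chose that number with a Schwarz-type information criterion (SIC), which charges a kink as two ordinary parameters. Their Theorem 3.3 states that the choice is consistent.

Schwarz criteria are well understood for linear quantile regression (Machado, 1993; Lee, Noh and Park, 2014) and for shifts in a normal mean (Yao, 1988). For segmented models, earlier work gives sufficient penalties. Liu, Wu and Zidek (1997) used a penalty of order $(\log n)^{2+\delta}$. Zhong, Wan and Zhang (2022) allowed a diverging multiple of $\log n$ in multi-kink quantile regression with independent data. For changes in slope under Gaussian noise, Zheng, Eckley and Fearnhead (2022) showed that slightly more than $2\log n$ per change suffices. Recent consistency results cover multidimensional trajectories (Do, Do and McKinley, 2026) and panel models (Kaddoura, 2026).

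A surplus kink has no true location, so counting its parameters says little about what it can gain. We know of no result that identifies the smallest penalty that works in kink quantile regression, or that says how repeated measurements change it. This leads us to compute the gain itself.

We make three contributions, under the conditions of Section 2. First, for bounded coefficients we find the gain from any fixed number of surplus kinks, up to $o_p(\log n)$. Second, for unrestricted coefficients and homogeneous errors we find a different limit, governed by two large-deviation constants. Third, we deduce the minimal penalty in both cases, and show that SIC can fall on either side of it.

The conditions of Theorem 3.3 of Wan et al. are listed in a web appendix that we have not seen. One of our counterexamples has independent normal errors and a uniform covariate. Their theorem cannot hold for the search region stated in their paper unless its conditions exclude such a model.

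Several ideas come from elsewhere. Fukumizu (2003) found likelihood ratios of order $\log n$ in overparametrized neural networks, and Hagiwara and Fukumizu (2008) related such overfitting to the size of the weights. Our large-deviation constants are modelled on the exponent for maximal segmental sums (Iglehart, 1972; Karlin and Dembo, 1992). The lower bounds use the truncated likelihood ratio argument of multiscale testing (see Dümbgen and Spokoiny, 2001). That a single outlier can create change points under an unbounded loss is known from Fearnhead and Rigaill (2019).

Section 2 describes the model and the criterion, and Section 3 states the results. Section 4 works out examples and Section 5 concludes. All proofs are in the Appendix.

## 2 Model and Methodologies

### 2.1 Model setting

Subject $i=1,\dots,N$ has $n_i$ visits, and $n=\sum_i n_i$. At visit $j$ we observe a response $Y_{ij}$ and covariates $W_{ij}=(X_{ij},Z_{ij})\in[0,1]\times\mathbb R^p$. A curve with $k$ kinks has the form
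$$
Q(x,z)=\alpha_0+\alpha_1x+\sum_{l=1}^k\beta_l(x-t_l)_++z^{\rm T}\gamma .\tag{2.1}
$$
The model is $Y_{ij}=Q_0(W_{ij})+e_{ij}$, where $Q_0$ has $K_0\ge0$ kinks. Fix a quantile level $\tau\in(0,1)$ and an edge margin $\epsilon\in(0,1/2)$. Write $\psi(u)=\tau-I(u<0)$ and $\rho(u)=u\psi(u)$. The *pooled law* of a visit gives a set $A$ the probability $E\sum_jI\{(W_{1j},e_{1j})\in A\}/En_1$.

**(C1)** The subjects are independent and identically distributed, with $1\le n_i\le m$ for a fixed $m$. The covariates lie in a compact set $\mathcal W$, and $E\sum_j|e_{1j}|<\infty$. The true kinks are distinct points of $(\epsilon,1-\epsilon)$ with nonzero slope changes.

**(C2)** Under the pooled law, $X$ has a continuous positive density on $[0,1]$, and the eigenvalues of ${\rm Cov}(Z\mid X)$ are bounded away from zero. The conditional distribution function of the error satisfies $F(0\mid w)=\tau$. For some $u_0>0$, it has a derivative $f(u\mid w)$ that is positive and continuous on $[-u_0,u_0]\times\mathcal W$.

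**(C3)** For $j\ne j'$, the part of the law of $(X_{1j},X_{1j'})$ off the diagonal has a bounded density. There are continuous positive functions $h$ and $v$ on $[0,1]$ such that, for all Borel sets $A$,
$$
\int_Ah=E\sum_jf(0\mid W_{1j})I(X_{1j}\in A),\qquad
\int_Av=E\sum_{j,j'}\psi(e_{1j})\psi(e_{1j'})I(X_{1j}=X_{1j'}\in A).
$$

No correlation structure is imposed within a subject. Visits may be tied in $X$, as they are for a baseline covariate or for replicate assays. Define
$$
\omega=\max_{\epsilon\le x\le1-\epsilon}\frac{v(x)}{h(x)},\qquad \bar\rho=\frac{E\sum_j\rho(e_{1j})}{En_1}.
$$
Without ties, $v(x)/h(x)=\tau(1-\tau)/f(0\mid x)$, where $f(0\mid x)$ is the pooled error density at zero given $X=x$.

### 2.2 Estimation and the information criterion

Let $S_n(k)$ be the infimum of $n^{-1}\sum_{i,j}\rho\{Y_{ij}-Q(W_{ij})\}$ over curves (2.1) with $\epsilon\le t_1<\dots<t_k\le1-\epsilon$. We consider two search regions.

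**Region B.** All coefficients lie in $[-B,B]$, where the fixed number $B$ exceeds the absolute values of the true coefficients. Consecutive kinks are at least $\delta_N$ apart, where $0\le\delta_N\to0$. We assume that the limit in
$$
\kappa=\min\Big\{\frac13,\ \lim_{N\to\infty}\frac{\log(1/\delta_N)}{\log N}\Big\}
$$
exists in $[0,\infty]$. The working independence estimator of Wan et al. uses a compact coefficient set and no spacing constraint, which corresponds to $\kappa=1/3$.

**Region U.** The coefficients and the spacings are unrestricted. This region results when the coefficients are profiled out by ordinary linear quantile regression.

For a fixed cap $K^*\ge K_0$ and a constant $c>0$, let $\widehat K_c$ minimize
$$
{\rm IC}_c(k)=\log S_n(k)+c\,k\,\frac{\log n}{n},\qquad k=0,\dots,K^*.
$$
Up to a term free of $k$, the SIC of Wan et al. is ${\rm IC}_1$. Its behaviour is determined by the *gain*
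$$
G_N(k)=\sum_{i,j}\rho(e_{ij})-nS_n(k).
$$

## 3 Asymptotic Properties

### 3.1 Bounded coefficients

**Theorem 3.1.** *Assume (C1)–(C3) and use Region B. For each fixed $r\ge0$,*
$$
\frac{G_N(K_0+r)}{\log n}\ \xrightarrow{p}\ \kappa\,\omega\,\lfloor r/3\rfloor .
$$

One or two surplus kinks gain nothing on this scale. Three can form a narrow tent and leave the rest of the curve unchanged. With bounded slopes, a useful tent needs a base of at least about $n^{-1/3}$. There are then about $n^{1/3}$ disjoint places to put it, and the best of them saves $(\omega/3)\log n$. The main work of the proof is to show that no other arrangement of kinks, on any mixture of scales, does better.

### 3.2 Unrestricted coefficients

Steep slopes allow a fit to follow a handful of observations, so the whole error distribution matters. We add a homogeneity condition.

**(C4)** Given $n_i$, the errors are independent of the covariates, and each has the law of a fixed variable $e$. Given $n_i$, the vector $(X_{i1},\dots,X_{in_i})$ has a bounded density. The pooled density of $X$ is Lipschitz.

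The errors may still be dependent within a subject. Under (C4), $\omega=\tau(1-\tau)/f(0)$. Put
$$
M(\lambda,u)=E\exp[\lambda\{\rho(e)-\rho(e-u)\}],\qquad \overline M(\lambda,u)=\int_0^1M(\lambda,su)\,ds,
$$
and define
$$
\lambda_3=\sup\{\lambda\ge0:\overline M(\lambda,u)\le1\text{ for all }u\},\qquad
\lambda_4=\sup\{\lambda\ge0:M(\lambda,u)\le1\text{ for all }u\}.
$$
The subscripts count kinks. The constant $\lambda_3$ belongs to a tent and $\lambda_4$ to a trapezoid.

**Proposition 3.1.** *Assume (C1)–(C4).*

1. *We have $\lambda_4\le\lambda_3\le1/\omega$, and $E\exp\{\lambda\rho(e)\}<\infty$ for $\lambda<\lambda_3$.*
2. *If $E\exp(a|e|)<\infty$ for some $a>0$, then $\lambda_4>0$. Otherwise $\lambda_3=\lambda_4=0$.*
3. *If $e$ has a log-concave density, then $\lambda_3=\lambda_4=1/\omega$.*
4. *For $\tau=1/2$ there is an error law with $3\lambda_3>4\lambda_4>0$.*

**Theorem 3.2.** *Assume (C1)–(C4) and use Region U. If $\lambda_3>0$, then for each fixed $r\ge0$,*
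$$
\frac{G_N(K_0+r)}{\log n}\ \xrightarrow{p}\ \Gamma_r=\max\Big\{\frac{a+2a'/3}{\lambda_3}+\frac{b+2b'/3}{\lambda_4}\Big\}.
$$
*The maximum is over nonnegative integers with $3a+2a'+4b+3b'\le r$ and $a'+b'\le K_0$. If $\lambda_3=0$, then $G_N(K_0)=o_p(\log n)$ and $G_N(K_0+3)/\log n\to\infty$ in probability.*

Here $a$ and $b$ count tents and trapezoids placed freely. The primed numbers count those placed within about $n^{-1/3}$ of a true kink. Such a spike can also carry the true slope change, so it needs one surplus kink fewer. It has about $n^{2/3}$ possible positions instead of $n$.

### 3.3 Selection consistency

Define the minimal penalty, with $1/0=\infty$, by
$$
c_*=\frac{\kappa\,\omega}{3\bar\rho}\ \text{ in Region B},\qquad
c_*=\frac1{\bar\rho}\max\Big\{\frac1{3\lambda_3},\frac1{4\lambda_4}\Big\}\ \text{ in Region U}.
$$
Parts 3 and 4 of Proposition 3.1 show that either term of the maximum can be the larger.

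**Theorem 3.3.** *Assume (C1)–(C3), and also (C4) when Region U is used.*

1. *If $c>c_*$, then $P(\widehat K_c=K_0)\to1$.*
2. *In Region B, if $c<c_*$, then $P\{\widehat K_c=K_0+3\lfloor(K^*-K_0)/3\rfloor\}\to1$.*
3. *In Region U, if $c<c_*$ and $K^*\ge K_0+4$, then $P(\widehat K_c>K_0)\to1$.*
4. *In Region U, suppose that $K^*\ge K_0+3$ and that $P(|e|>u)\ge u^{-a}$ for some $a>0$ and all large $u$. Then $P(\widehat K_{c_N}=K_0)\to0$ for every positive sequence $c_N\le N^{o(1)}$.*

With bounded coefficients and no spacing constraint, SIC is thus consistent if $\omega<9\bar\rho$. It is inconsistent if $\omega>9\bar\rho$ and $K^*\ge K_0+3$.

The theorem also gives a remedy. Taking $\delta_N=1/\log N$ in Region B makes $\kappa=0$, and SIC is then consistent under (C1)–(C3) alone.

Part 1 does not require exact minimization. It holds when the loss is evaluated at any estimators in the search region, provided that the one with $K_0$ kinks is $\sqrt N$-consistent. This covers a consistent root of the quadratic inference function of Wan et al.

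## 4 Examples

**Normal errors without ties.** Assume (C1)–(C4) with normal errors centred at their $\tau$th quantile. Then
$$
\omega/\bar\rho=\tau(1-\tau)/\phi^2\{\Phi^{-1}(\tau)\},
$$
whatever the within-subject correlation. The table gives $c_*$, to be compared with the value $1$ used by SIC.

| $\tau$ or $1-\tau$ | 0.5 | 0.25 | 0.1 | 0.05 | 0.01 |
|---|---|---|---|---|---|
| Region B, $\delta_N=0$ | 0.17 | 0.21 | 0.32 | 0.50 | 1.55 |
| Region U | 0.52 | 0.62 | 0.97 | 1.49 | 4.65 |

With a large enough cap, SIC is inconsistent at the first percentile in Region B and at the fifth in Region U. This is so even for independent observations with a uniform covariate.

**A baseline threshold covariate.** Let $X_{ij}=X_i$ be uniform, with $m$ visits per subject and $\tau=1/2$. Let the errors be independent of $X_i$ and jointly normal, with unit variances and common correlation $\varrho\ge0$. Two scores have covariance $\arcsin(\varrho)/(2\pi)$, so
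$$
\omega/\bar\rho=\pi/2+(m-1)\arcsin\varrho .
$$
Take $\varrho=1/2$, Region B with $\delta_N=0$, and $K^*\ge K_0+3$. Then SIC is consistent with 15 visits and inconsistent with 16.

**The working likelihood.** If (C4) holds and the error density is proportional to $\exp\{-\rho(e)/\sigma\}$, then $\omega=\bar\rho=\sigma$. The minimal penalty is $1/9$ in Region B with $\delta_N=0$, and $1/3$ in Region U.

**Heavy tails.** Case 1 of the simulations of Wan et al. adds $t_3$ noise to a normal subject effect. For their uniform design, Theorem 3.3(4) shows that even a penalty of order $(\log n)^2$ fails in Region U. This is an asymptotic statement about the global minimum. It does not conflict with their reported selection rates, which come from a local optimization algorithm.

## 5 Conclusion

Under (C1)–(C4), the penalty needed to count kinks is set by narrow spikes built from three or four kinks. Its size depends on the quantile level, the error law and the bound on the slopes. With bounded coefficients we can also allow ties in the threshold covariate, and only through these does within-subject correlation affect the minimal penalty.

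Several questions remain. First, the case $c=c_*$ requires the next term of the gain. Second, we have kept $K_0$ and $K^*$ fixed. Third, the number of visits may grow with $N$, and correlation between untied visits may then matter. Fourth, the progesterone study uses a common finite grid of days, which (C2) excludes.

## Appendix: Proofs

### A.1 Notation and basic bounds

Write $L=\log N$, and let $\pi(x)$ be $En_1$ times the pooled density of $X$. Positive constants $C$ and $c_0$ may change from line to line. "With high probability" means with probability tending to one.

Put $\Delta(u,e)=\rho(e)-\rho(e-u)$. This function is concave and 1-Lipschitz in $u$, and its maximum $\rho(e)$ is attained at $u=e$. Also
$$
E\{\Delta(u,e)\mid w\}=-\int_0^u\{F(s\mid w)-\tau\}\,ds,\qquad
|\Delta(u,e)-u\psi(e)|\le|u|I(|e|\le|u|).\tag{A.1}
$$
The *gain* and the *energy* of a function $g$ are
$$
\mathcal G(g)=\sum_{i,j}\Delta\{g(W_{ij}),e_{ij}\},\qquad \mathcal E(g)=NE\sum_jg(W_{1j})^2 .
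$$
Both are additive over disjoint supports, and $G_N(k)=\sup_Q\mathcal G(Q-Q_0)$. The *size* of an affine function $g=a_0+a_1x+z^{\rm T}d$ on an interval $I$ is $\sup_I|a_0+a_1x|+|d|$. By (C2) and the boundedness of $Z$,
$$
\mathcal E(g1_I)\asymp N|I|\,({\rm size})^2.\tag{A.2}
$$

**Lemma A.1.** *Let $\mathcal P$ be the class of functions that are affine on each of a bounded number of $x$-intervals, with bounded sizes. With high probability, for all $g,g'\in\mathcal P$,*
$$
\mathcal G(g)\le-c_0\mathcal E(g)+CL,\tag{A.3}
$$
$$
|\mathcal G(g)-\mathcal G(g')|\le C\,\mathcal E(g-g')^{1/2}\{\mathcal E(g)+\mathcal E(g')+L\}^{1/2}+CL\sup|g-g'|+1.\tag{A.4}
$$
*Also, with high probability, every interval $I$ with $|I|\ge L/N$ contains at most $CN|I|$ observations.*

*Proof.* Divide $[0,1]$ into cells of length $N^{-3}$. With high probability, no cell contains visits of two subjects. Given $g$ and $g'$, set both to zero on the cells that contain a breakpoint of either. On each remaining block of cells, round their end values and $z$-coefficients to multiples of $N^{-3}$. This changes $\mathcal G(g)-\mathcal G(g')$ by at most $C\sup|g-g'|+o(1)$, and its mean by $o(1)$.

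There are $N^{O(1)}$ rounded pairs. Bernstein's inequality over subjects and a union bound show that $\mathcal G(g)-\mathcal G(g')$ differs from its mean by at most
$$
C\{L\,\mathcal E(g-g')\}^{1/2}+CL\sup|g-g'|+1.
$$
For bounded $u$, the mean in (A.1) is at most $-c_0u^2$ and its derivative is $O(|u|)$. This gives (A.3) and (A.4). The last claim follows from Bernstein's inequality on cells of length $L/N$. ∎

**Lemma A.2.** *Let $g$ be a function of $x$ alone, and fix $\lambda$. As $\sup|g|$ and the measure of the support of $g$ tend to zero,*
$$
\log E\exp\{\lambda\mathcal G(g)\}=\frac N2\int g^2(\lambda^2v-\lambda h)+o\Big(N\int g^2\Big).
$$

*Proof.* Let $\zeta$ be the contribution of one subject. It is uniformly small, and (A.1) gives $E\zeta=-\frac12\int g^2h+o(\int g^2)$. By (A.1) again, $\zeta$ differs from $\sum_jg(X_{1j})\psi(e_{1j})$ by a term with second moment $o(\int g^2)$. In the second moment of that sum, the tied pairs, including $j=j'$, contribute $\int g^2v$. By (C3), the untied pairs contribute $O\{(\int|g|)^2\}=o(\int g^2)$. Now expand $\log E\exp(\lambda\zeta)$. ∎

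### A.2 Proof of Proposition 3.1

Both $M$ and $\overline M$ are convex in $\lambda$ and equal to one at $\lambda=0$. Hence the sets defining $\lambda_3$ and $\lambda_4$ are intervals, and clearly $\lambda_4\le\lambda_3$. By (A.1),
$$
M(\lambda,u)=1+\tfrac12\{\lambda^2\tau(1-\tau)-\lambda f(0)\}u^2+o(u^2),\tag{A.5}
$$
so $\lambda_3\le1/\omega$.

Let $0<\lambda<\lambda_3$. Since $M(\lambda,s)\ge\exp(\lambda\tau s)P(e>s)$ for $s>0$, and $\int_0^uM(\lambda,s)\,ds\le u$, we get
$$
P(e>u)\le u\exp\{-\lambda\tau(u-1)\},\qquad u\ge1 .
$$
The left tail is similar, with $1-\tau$ in place of $\tau$. This proves part 1 and the second claim of part 2.

Suppose that $E\exp\{\lambda'\rho(e)\}<\infty$ for some $\lambda'>0$. Dominated convergence gives $M(\lambda',u)\to0$ as $|u|\to\infty$. So there is a $U$ such that $M(\lambda,u)\le1$ for all $\lambda\le\lambda'$ and $|u|\ge U$. For $|u|\le U$ and small $\lambda$, we have $M(\lambda,u)\le1-c_0\lambda u^2+\lambda^2u^2\le1$. Thus $\lambda_4>0$.

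For $u>0$ we have $\Delta(u,e)=\min(e_+,u)-(1-\tau)u$. Therefore
$$
M(\lambda,u)=\exp\{-\lambda(1-\tau)u\}\Big\{1+\lambda\int_0^u\exp(\lambda s)P(e>s)\,ds\Big\}.
$$
It follows that $M(\lambda,u)\le1$ whenever
$$
P(e>s)\le(1-\tau)\exp(-\lambda\tau s)\quad\text{for }0\le s\le u.\tag{A.6}
$$
A log-concave density has a log-concave survival function, so (A.6) holds with $\lambda=1/\omega$. The case $u<0$ is symmetric. This proves part 3.

For part 4, let $e=\pm1$ with probability $0.45$ each, and let $e$ be uniform on $[-\eta,\eta]$ otherwise. Put $\chi(y)=0.55\exp(-y/2)+0.45\exp(y/2)$. When $\eta=0$, the function $M(\lambda,u)$ equals $\chi(\lambda|u|)$ for $|u|\le1$ and $\chi(\lambda)\exp\{-\lambda(|u|-1)/2\}$ for $|u|>1$. Direct calculation gives $\chi(0.41)>1$ and
$$
\int_0^{0.55}(\chi-1)<-6\times10^{-4},\qquad
\int_0^\infty\{\chi(0.55)\exp(-y/2)-1\}_+\,dy<2\times10^{-4}.
$$
As $\chi$ is convex with $\chi(0)=1$, it follows that $\sup_{|u|\ge0.3}\overline M(0.55,u)<1$.

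Taking $\eta>0$ multiplies $M$ by a factor in $[1,\exp(\lambda\eta)]$. For small $\eta$, (A.6) also holds with $\lambda=0.55$ and $u\le0.3$. Hence $0<\lambda_4\le0.41$ and $\lambda_3\ge0.55$, which gives $3\lambda_3>4\lambda_4$. ∎

### A.3 Localization

For a fit $Q$ with boundedly many kinks, write $g=Q-Q_0=s(x)+z^{\rm T}d$. The *fixed knots* are $0$, $1$ and the true kinks. The *knots* are these together with the fitted kinks. They cut $[0,1]$ into at most $J$ *pieces*, where $J$ is a constant. The function $s$ is continuous, and it is affine on each piece. Call the fit *competitive* if $\mathcal G(g)\ge-L^2$.

**Lemma A.3.** *With high probability, the following statements hold for all competitive fits.*

*(a) Consider Region B, or Region U with $\lambda_3>0$. Every piece $I$ with $|I|\ge L^{10}/N$ has $\mathcal E(g1_I)\le L^4$. Moreover $|d|\le CL^2N^{-1/2}$, and each true kink has a fitted kink within $L^2N^{-1/3}$. In Region B, also $\sup|g|\le LN^{-1/3}$.*

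*(b) Consider Region U with $\lambda_3=0$. The fit has at least $K_0$ kinks. If it has exactly $K_0$, it lies in Region B with $\delta_N=0$.*

*Proof.* (a) In Region B, (A.3) gives $\mathcal E(g)\le CL^2$. By (A.2), $|d|^2+\int s^2\le CL^2/N$. Since $s$ has bounded slopes, $\sup|g|\le C(L^2/N)^{1/3}$.

In Region U, consider first a piece with $|I|\ge L^2/N$. By (A.3), every affine function of size one gains at most $-c_0N|I|$ on it. By concavity, the same is true of larger sizes. So such a piece always gains at most $CL$.

A shorter piece contains at most $CL^2$ observations, and $\max\rho(e_{ij})\le CL$ with high probability. It therefore gains at most $CL^3$. Hence each piece of a competitive fit gains at least $-CL^3$. If $|I|\ge L^{10}/N$, its size must be below one, and (A.3) bounds its energy by $CL^3$.

In either region some piece has length at least $1/J$, which gives the bound on $d$. Suppose that a true kink had no fitted kink within $L^2N^{-1/3}$. On one of the two adjacent pieces, the slope of $s$ would then be bounded away from zero. That piece would have energy at least $c_0L^6$, a contradiction.

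(b) By integrability, the sum of the $CL^2$ largest values of $\rho(e_{ij})$ is $o_p(N)$. The argument above then shows that every piece gains at least $-o_p(N)$. For any fixed $\eta>0$, pieces of length at least $\eta$ therefore have size $o_p(1)$. So each true kink has a fitted kink within $\eta$.

Take $\eta$ small. If there are exactly $K_0$ fitted kinks, each fitted segment overlaps the corresponding true segment in a piece of length at least $\eta$. All coefficients are then within $o_p(1)$ of their true values. ∎

### A.4 The gain available near one point

For $x_0\in[0,1]$, let $\mathcal A(x_0)$ consist of the sums of at most $J$ terms $g_I1_I$, where each $g_I$ is affine in $x$. The intervals $I$ must be disjoint, lie within $1/L$ of $x_0$, and satisfy
$$
|I|\ge L^{10}/N,\qquad {\rm dist}(x_0,I)\le L^{11}|I|,\qquad \mathcal E(g_I1_I)\le CL^4 .
$$
By (A.2), such a sum is bounded by $CL^{-3}$. Let $T(x_0)$ be the supremum of $\mathcal G$ over $\mathcal A(x_0)$.

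Put $D=10\cdot3^J+1$. A *spike* at $x_0$ is a function $\sigma(x)$ with at most $J$ affine pieces, supported on an interval within $L^D/N$ of $x_0$. A *tent* is a continuous spike with two pieces that vanishes at both ends. Let $T_4(x_0)$ be the supremum of $\mathcal G(g)+\mathcal G(\sigma)$ over $g\in\mathcal A(x_0)$ and spikes $\sigma$ with disjoint supports. Define $T_3(x_0)$ in the same way with tents only. In both cases $\sigma=0$ is allowed.

**Lemma A.4.** *(a) The supremum of $\mathcal G(g1_I)$ over intervals with $|I|\ge L^{-12}$ and affine functions $g(x,z)$ with $\mathcal E(g1_I)\le L^4$ is $O_p(\log L)$.*

*(b) Let $\mathcal X\subset[0,1]$ be closed and let $0<\lambda<\min_{\mathcal X}h/v$. There are events $\Omega_N$ of high probability such that, for all $x_0\in\mathcal X$ and all $y$,*
$$
P\{T(x_0)>y,\ \Omega_N\}\le L^C\exp(-\lambda y).\tag{A.7}
$$

*(c) Under (C4), the bound (A.7) holds on $[0,1]$ for $T_3$ if $0<\lambda<\lambda_3$, and for $T_4$ if $0<\lambda<\lambda_4$.*

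*Proof.* We begin with (b). Classify the members of $\mathcal A(x_0)$ by recording three things for each interval:

- the integer $l$ with $2^{-l}\le|I|<2^{1-l}$;
- its endpoints, to precision $2^{-l}L^{-10}$;
- the end values of $(N2^{-l})^{1/2}g_I$, to precision $L^{-3}$.

Because of the distance condition, there are only $L^{O(1)}$ classes. Two members of one class satisfy $\mathcal E(g-g')\le CL^{-6}$, so their gains differ by $O(1)$ by (A.4). Choose one member $g$ from each class. Lemma A.2 gives $E\exp\{\lambda\mathcal G(g)\}\le1$ for large $N$. Markov's inequality and a union bound give (A.7).

The same classification proves (a), once the $z$-coefficients are also recorded. Here we use $E\zeta\le-c_0\mathcal E/N$ and $E\zeta^2\le C\mathcal E/N$ for the contribution $\zeta$ of one subject. These give $E\exp(\lambda\mathcal G)\le1$ for a small fixed $\lambda>0$.

For (c), Proposition 3.1 gives a constant $\eta>0$ such that, with high probability,
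$$
\lambda\{\rho(e_{ij})+1\}\le(1-\eta)L\quad\text{for all }i,j.\tag{A.8}
$$
In particular $|e_{ij}|\le L^2$, so clipping $\sigma$ to $[-L^2,L^2]$ does not reduce its gain. We do so from now on.

Divide $[0,1]$ into cells of length $1/N$, and *mark* the boundedly many cells that contain a breakpoint of $\sigma$. Refine the classification by recording the marked cells. Record also the values of $\sigma$ at the ends of each block of unmarked cells, to precision $L^{-D}$. There are still $L^{O(1)}$ classes. Choose one pair $(g,\sigma)$ from each, and set
$$
\overline\Delta(x,e)=\begin{cases}\rho(e)+1,&x\text{ in a marked cell},\\ \Delta\{g(x)+\sigma(x),e\},&\text{otherwise}.\end{cases}
$$
The window $V=[x_0-2L^D/N,\,x_0+2L^D/N]$ contains $O(L^D)$ observations. Hence every pair in the class gains at most $\sum_{i,j}\overline\Delta(X_{ij},e_{ij})+C$. By (A.8), we may truncate $\lambda\overline\Delta$ from above at $(1-\eta)L$.

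For one subject, let $1+\xi_j$ be the exponential of the truncated value at visit $j$. It suffices to show that
$$
E\prod_j(1+\xi_j)\le1+C/N.\tag{A.9}
$$
The marked cells have total length $O(1/N)$, and $0\le M(\lambda,\cdot)\le E\exp\{\lambda\rho(e)\}<\infty$. Therefore
$$
E\sum_j\xi_j\le\int\{M(\lambda,g)-1\}\pi+\int\{M(\lambda,\sigma)-1\}\pi+C/N .
$$
The first integral is at most $-c_0\int g^2$, by (A.5) and $\lambda<1/\omega$.

For the second integral, note that $\int\{M(\lambda,\sigma)-1\}\,dx\le0$. This is immediate if $\lambda<\lambda_4$. If $\sigma$ is a clipped tent and $\lambda<\lambda_3$, each side contributes its length times a value of $\overline M-1\le0$. A flat top contributes a negative amount, since $M(\lambda,\pm L^2)\to0$. As $\pi$ is Lipschitz, the second integral is at most $C|V|^2$.

It remains to bound the products of two or more $\xi_j$. Put $A=\int|g|$ and $B_j=|V|\min[\exp\{\lambda\rho(e_{1j})\},N^{1-\eta}]$. For fixed errors, the integral of $|\xi_j|$ over $X_{1j}$ is at most $C(A+B_j)$. We have $A\le CL^2N^{-1/2}$, $EB_j\le C|V|$ and, for large $N$, $B_j\le N^{-\eta/2}$. By (C4), each product therefore has absolute mean at most
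$$
C(A^2+A|V|+|V|N^{-\eta/2})\le CL^{-1}\int g^2+o(1/N).
$$
The first term is absorbed by $-c_0\int g^2$. This proves (A.9). ∎

### A.5 Upper bounds in Theorems 3.1 and 3.2

In Region U assume $\lambda_3>0$. The true curve belongs to the search region, with $r$ slope changes equal to zero. So $G_N(K_0+r)\ge0$, and we need only consider competitive fits.

For each true kink, *designate* one fitted kink within $L^2N^{-1/3}$ of it. This leaves $r$ undesignated kinks. All bounds below are uniform over the fits.

*Step 1: short pieces.* In Region B, call a piece *short* if its length is below $\ell=N^{-1/3}L^{-3}$, and *long* otherwise. By Lemma A.3, a short piece has energy at most $C/L$. By (A.4), it gains $O(1)$.

In Region U there are at most $J$ pieces. So we can choose $\nu\in\{10\cdot3^l:0\le l\le J\}$ such that no piece has length in $(L^{\nu}/N,\,L^{3\nu}/N)$. Call a piece *short* or *long* according to the side of this gap on which its length lies. A *run* is a maximal sequence of consecutive short pieces.

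A run contains $O(L^\nu)$ observations. By Lemma A.3 and (A.2), $|s|\le CL^{2-3\nu/2}$ at any end of the run that meets a long piece. Each of the following changes thus alters the gain by $o(1)$:

- dropping $z^{\rm T}d$ on any run;
- replacing $s$ by zero on an interior run with two knots;
- replacing $s$ by the tent with the same middle value on an interior run with three knots.

Here "interior" means that the run contains neither $0$ nor $1$.

*Step 2: long pieces that gain little.* By Lemma A.4(a), pieces of length at least $L^{-12}$ gain $O_p(\log L)$. On any other long piece, $z^{\rm T}d$ has energy at most $CL^{-8}$. By (A.4), we may drop it at a cost of $O(1)$.

Suppose that a long piece $I$ has two neighbours, each of length at least $L^{10}|I|$. Their energy bounds and the continuity of $s$ give $s^2\le CL^{-6}/(N|I|)$ at both ends of $I$. By (A.4), the piece gains $O(1)$.

Call the long pieces not disposed of in this step *active*.

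*Step 3: groups and anchors.* We form disjoint groups of knots. In Region U, first make a group from each run that has at least three knots or contains $0$ or $1$. Then, in either region, list the triples of consecutive knots of width at most $2L^{-2}$, in order of increasing width. Make a triple into a group if it shares no knot with an earlier group. Each group has diameter $o(1)$, so it contains at most one designated kink.

Fix a grid on $[\epsilon,1-\epsilon]$, with mesh $\max(\ell,\delta_N)$ in Region B and $1/N$ in Region U. Give each group an *anchor* as follows.

- If it contains a fixed knot, use that knot.
- Otherwise, if it contains a designated kink, use the grid point nearest to that kink, and call the group *near*.
- Otherwise, use the grid point nearest to one of its knots, and call the group *free*.

An active piece with a fixed knot as an endpoint is assigned to that knot. Any other active piece $I$ is at least as long as the mesh. By Step 2, it forms with one of its neighbours a triple of width at most $2L^{10}|I|\le2L^{-2}$. That triple shares a knot with a group that is either a run or a triple of no greater width. Assign $I$ to that group. Every point of $I$ is then within $5L^{10}|I|$ of the anchor $x_0$.

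Consequently, the restriction of $s$ to the pieces assigned to one group belongs to $\mathcal A(x_0)$. In Region B, these pieces gain at most $T(x_0)$. In Region U we add the gain on the group's own run, if it is a run. The total is at most $T_4(x_0)$, and it is at most $T_3(x_0)$ for a near or free group with exactly three knots.

*Step 4: counting.* By (A.7), the maximum of one of these statistics over $R$ deterministic anchors is at most $\lambda^{-1}\log R+O_p(\log L)$. Everything anchored at a fixed knot therefore gains $O_p(\log L)$.

In Region B, near groups have $O(L^5)$ possible anchors and also gain $O_p(\log L)$. Free groups have at most $N^{\kappa+o(1)}$ possible anchors. Each uses three undesignated kinks, so there are at most $\lfloor r/3\rfloor$ of them. Letting $\lambda\uparrow1/\omega$ gives the upper bound in Theorem 3.1.

In Region U, free groups have $O(N)$ possible anchors and near groups have $O(L^2N^{2/3})$. Letting $\lambda$ increase to $\lambda_3$ or $\lambda_4$ gives the following bounds, each up to $o_p(L)$.

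| Group | Undesignated kinks used | Gain at most |
|---|---|---|
| Free, three knots | 3 | $L/\lambda_3$ |
| Near, three knots | 2 | $2L/(3\lambda_3)$ |
| Free, four or more knots | at least 4 | $L/\lambda_4$ |
| Near, four or more knots | at least 3 | $2L/(3\lambda_4)$ |

The groups are disjoint, and at most $K_0$ of them are near. The total gain is therefore at most $\{\Gamma_r+o_p(1)\}L$. ∎

### A.6 Lower bounds in Theorems 3.1 and 3.2

**Lemma A.5.** *Let $g_1,\dots,g_R$ be uniformly bounded functions of $x$ with disjoint supports, where $R\ge N^{q-o(1)}$. Put $\Psi_k(\lambda)=\log E\exp\{\lambda\mathcal G(g_k)\}$. Let $\lambda>0$ and $0<y<q/\lambda$. Suppose that, uniformly in $k$,*
$$
N\int g_k^2=O(L),\quad N\Big(\int|g_k|\Big)^2\to0,\quad \Psi_k(\lambda)\ge0,\quad \Psi_k'(\lambda)/L\to y .
$$
*Then $\max_k\mathcal G(g_k)\ge\{y-o_p(1)\}L$.*

*Proof.* Let $\Lambda_k=\exp\{\lambda\mathcal G(g_k)-\Psi_k(\lambda)\}$. Under the law with density $\Lambda_k$, the subjects remain independent, and each has a bounded density with respect to its original law. So $\mathcal G(g_k)$ has mean $\Psi_k'(\lambda)$ and variance $O(L)$ under that law. Take $\eta>0$ with $\lambda(y+\eta)<q$, and set
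$$
H=R^{-1}\sum_k\Lambda_kI\{|\mathcal G(g_k)-yL|\le\eta L\}.
$$
Chebyshev's inequality gives $EH\to1$.

Let $\zeta_k$ be one subject's contribution to $\mathcal G(g_k)$. Then $|\exp(\lambda\zeta_k)-1|\le C\sum_j|g_k(X_{1j})|$. For $k\ne l$ the supports are disjoint, so (C3) gives
$$
|{\rm Cov}\{\exp(\lambda\zeta_k),\exp(\lambda\zeta_l)\}|\le C\int|g_k|\int|g_l|=o(1/N).
$$
Thus $E\Lambda_k\Lambda_l\to1$ uniformly, and $EH^2\le1+o(1)+R^{-1}N^{\lambda(y+\eta)}\to1$. It follows that $H>0$ with high probability. Since $\eta$ can be arbitrarily small, the lemma follows. ∎

In both applications below, $\Psi_k/L$ converges uniformly in $k$, at every $\lambda$, to a differentiable function. By convexity, the derivatives converge too.

*Region B.* We may assume $\kappa>0$ and $r\ge3$. Take $\lambda>1/\omega$. Choose $x^*\in(\epsilon,1-\epsilon)$, not a true kink, with $\lambda v(x^*)>h(x^*)$. Choose $\lfloor r/3\rfloor$ intervals of length $1/L$, separated by $1/L$ and lying within $O(1/L)$ of $x^*$.

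Fill each interval with $N^{\kappa-o(1)}$ disjoint symmetric tents of base $\max(LN^{-1/3},2\delta_N)$. Choose their heights so that $N\int g_k^2=\theta L$ for a constant $\theta>0$. Their slopes are then $O(1/L)$. By Lemma A.2,
$$
\Psi_k(\lambda)/L\to\tfrac12\theta\{\lambda^2v(x^*)-\lambda h(x^*)\}>0 .
$$
By choice of $\theta$, Lemma A.5 applies with any $y\in(0,\kappa/\lambda)$.

Add the best tent from each interval to $Q_0$, and give any remaining kinks zero slope change. For large $N$ this curve lies in Region B. Letting $y\uparrow\kappa/\lambda$ and $\lambda\downarrow1/\omega$ completes the proof of Theorem 3.1.

*Region U.* If $\lambda>\lambda_3$, there is a tent shape $\sigma_0$ on $[0,1]$ with $\int_0^1M(\lambda,\sigma_0)>1$. If $\lambda>\lambda_4$, there is a trapezoid with this property, obtained by taking steep sides and a height $u$ with $M(\lambda,u)>1$.

Rescale the shape to base $\theta L/N$, keeping its height. For copies placed in a shrinking neighbourhood of a point $x^*$, (C4) gives
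$$
\Psi_k(\lambda)/L\to\theta\,\pi(x^*)\Big\{\int_0^1M(\lambda,\sigma_0)-1\Big\}>0 .
$$
The limit is convex in $\lambda$ and vanishes at zero, so its derivative at our $\lambda$ is positive. We may again choose $\theta$ and apply Lemma A.5. An interval of length $1/L$ yields a spike that gains at least $\{y-o_p(1)\}L$, for any $y<1/\lambda$. An interval of length $N^{-1/3}$ does so for any $y<2/(3\lambda)$.

Spikes of the first kind are added to $Q_0$ in disjoint intervals away from the true kinks. For the second kind, let $t$ be a true kink with slope change $\beta$. Take the best spike in $(t,t+N^{-1/3})$, with support $[x_1,x_2]$. Add it to $Q_0$ together with the function that equals $-\beta(x-t)$ on $[t,x_1]$, returns linearly to zero on $[x_1,x_2]$, and vanishes elsewhere.

This removes the kink at $t$ and creates none beyond those of the spike. The added function has energy $O(1)$ on $[t,x_1]$, so it costs $O(L^{1/2})$ there by (A.4). On $[x_1,x_2]$ it costs $O(LN^{-1/3})$.

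Gains add over disjoint supports. Letting $\lambda$ decrease to $\lambda_3$ or $\lambda_4$ therefore gives the lower bound $\Gamma_r$.

If $\lambda_3=0$, every $\lambda>0$ is allowed, so $G_N(K_0+3)/L\to\infty$ in probability. Lemma A.3(b) and Theorem 3.1 give $G_N(K_0)=o_p(L)$. This completes the proof of Theorem 3.2. ∎

### A.7 Proof of Theorem 3.3

We have $S_n(K_0)\to\bar\rho$ in probability, and $\log n/L\to1$. By Lemma A.3, with high probability $G_N(k)\le-L^2$ for every $k<K_0$. For fixed $c$, such a $k$ is therefore not selected.

Suppose that $G_N(K_0+r)/\log n$ has a finite limit $\Gamma$. Then
$$
\frac n{\log n}\{{\rm IC}_c(K_0+r)-{\rm IC}_c(K_0)\}\ \xrightarrow{p}\ cr-\Gamma/\bar\rho .
$$

In Region B the right side is $cr-3c_*\lfloor r/3\rfloor$. If $c>c_*$, its unique minimizer is $r=0$. If $c<c_*$, its unique minimizer is the largest permitted multiple of three.

In Region U with $\lambda_3>0$, the four types of spike gain $1/(3\lambda_3)$, $1/(3\lambda_3)$, $1/(4\lambda_4)$ and $2/(9\lambda_4)$ per surplus kink. Hence $\Gamma_r\le\bar\rho c_*r$, with equality for $r=3$ or $r=4$. This proves parts 1–3, except when $\lambda_3=0$.

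For the remaining cases we use
$$
n\{\log S_n(K_0)-\log S_n(K_0+3)\}\ge\{G_N(K_0+3)-G_N(K_0)\}/S_n(K_0).
$$
If $\lambda_3=0$, the right side divided by $\log n$ tends to infinity in probability. This finishes part 3.

Under the tail condition of part 4, again $\lambda_3=0$. With high probability, some visit with $X_{ij}\in(\epsilon,1-\epsilon)$ has $\rho(e_{ij})\ge N^{1/(2a)}$. By (C4) there are almost surely no ties, so a narrow tent can interpolate this observation without affecting any other. Hence $G_N(K_0+3)\ge N^{1/(2a)}$, which is of larger order than $c_N\log n$. This proves part 4.

Finally, any estimator with $k$ kinks in the search region gains at most $G_N(k)$. By (A.4), a $\sqrt N$-consistent estimator with $K_0$ kinks has gain $O_p(L^{1/2})$. The proof of part 1 therefore applies to such estimators as well. ∎
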